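# Lossless Layered Control of Nonlinear Systems via Plan-Conditioned Dual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a trajectory planner and a quadratic tracking controller can be coordinated with no loss of optimality on nonlinear systems with nonconvex state constraints, and that the coordination can be learned. Yang and Matni (2024) coordinate the layers with a dual network that reads the initial state, and prove convergence for the unconstrained linear quadratic regulator (LQR). We show that on their unicycle model such a network fails at every tracking weight. We therefore let the network read the plan as well. For smooth systems with independent inputs, a task then admits lossless layering with a bounded dual if and only if it is calm, a standard sensitivity condition. One tracking weight and one time-invariant dual rule serve all tasks and horizons with a given calmness constant and workspace. This coordination can be learned together with the tracker, at a rate independent of the horizon apart from the tracker's own error. We also prove finite total squared tracking error for local solvers, and identify the sharp threshold on the tracking weight for arbitrary continuous dynamics.

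## 1 Introduction

A layered controller splits an optimal control problem between a planner, which knows the task, and a tracker, which handles the dynamics. A theory of such architectures (Matni, Ames and Doyle, 2024) should say when this split costs nothing, and whether the layers can learn to agree.

Yang and Matni (2024) give an answer for LQR. Their planner is penalized by the tracker's value function, and a dual network perturbs the reference so that the executed trajectory matches the plan. The network predicts one multiplier per initial state. With globally optimized layers, exact agreement therefore requires a saddle point of an augmented Lagrangian. A robot with two equally good routes can have none, however large the penalty.

We remove this obstruction by assigning a multiplier to each candidate plan. The tracker and the form of the dual update stay the same.

### 1.1 Related Work

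#### 1.1.1 Layered control architectures

Matni and Doyle (2016) and Srikanthan et al. (2023a) derive layers from a relaxation, so their policies are in general suboptimal. Srikanthan et al. (2023b) recover optimality for linear dynamics and convex tasks by running ADMM on each instance, and treat nonlinear systems heuristically. Herbert et al. (2017) and Li et al. (2026) certify tracking error bounds rather than optimality. Li et al. (2017) train a network to modify a given reference for a fixed controller. The closest work is Yang and Matni (2024), whose tracking problem and dual update we adopt.

#### 1.1.2 Multiplier functions and exact penalties

Saddle points of quadratic augmented Lagrangians are characterized by Rockafellar (1974). Multipliers that depend on the primal variable are due to Fletcher (1970), and our Theorem 3 uses the multiplier function of Glad and Polak (1979). Those functions are computed from derivatives of the constraints, which in our setting are unknown. For a smooth cost without state constraints, an explicit multiplier function gives the forward-backward envelope of Patrinos and Bemporad (2013).

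Calmness is equivalent to exactness of nonsmooth penalties (Clarke, 1983; Burke, 1991; Peng et al., 2026). Mao et al. (2016) apply such penalties to dynamics. We show that a quadratic tracker can supply one to the planner.

#### 1.1.3 Learning multipliers

Park and Van Hentenryck (2023), Hadou and Ribeiro (2026), and Boero et al. (2026) train networks to approximate solutions of a dual problem. Our guarantees hold even when that problem has a gap. We use the perceptron potential argument (Novikoff, 1962; Kalai and Sastry, 2009). Optimistic value estimates are combined with dual updates in constrained reinforcement learning by Efroni et al. (2020).

### 1.2 Statement of Contributions

First, we characterize the tasks that admit lossless layering, with a tracking weight and dual rule that are uniform over tasks and horizons (Theorem 1). Second, we prove global guarantees for learning this coordination from any sequence of tasks while the tracker is still imperfect (Theorem 2). Third, we prove convergence when both layers are solved only to stationarity (Theorem 3). Finally, we find the sharp threshold on the tracking weight (Theorem 4). To our knowledge, these are the first global optimality guarantees for learned dual coordination of a planner and a tracker under nonlinear dynamics and nonconvex state constraints.

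## 2 Problem Formulation

Consider the system $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^{d_x}$ and $u_t$ in a compact set $\mathcal U$. From $x_0=\xi$, an input $u\in\mathcal U^T$ produces the output trajectory
$$z(\xi,u)=(g(x_1),\dots,g(x_T))\in\mathbb R^n$$
at input cost $\mathcal D(u)=\sum_{t=0}^{T-1}c(u_t)$. The functions $f$, $g$ and $c\ge0$ are continuous.

A *task* consists of a horizon $T$, an initial state $\xi$, a continuous cost $\mathcal C:\mathbb R^n\to\mathbb R$, and a compact set $\mathcal X\subset\mathbb R^n$. Neither $\mathcal C$ nor $\mathcal X$ needs to be convex or separable in time. We assume all tasks are feasible and write
$$J^*=\min\{\mathcal C(z)+\mathcal D(u):\ u\in\mathcal U^T,\ z=z(\xi,u)\in\mathcal X\}.\tag{1}$$

The tracker does not know $\mathcal C$ or $\mathcal X$. Given a reference $\tilde r$ and a weight $\rho>0$, it aims to solve
$$p^*(\tilde r;\xi)=\min_{u\in\mathcal U^T}\ \mathcal D(u)+\tfrac\rho2\|\tilde r-z(\xi,u)\|^2.\tag{2}$$
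The planner does not know $f$. It chooses a plan $r\in\mathcal X$ using the tracker's value function and the dual network.

## 3 Layering with a Plan-Conditioned Dual

For a plan $r$, an input $u$, and the mismatch $e=r-z(\xi,u)$, the augmented Lagrangian is
$$\mathcal L_\rho(r,u,\nu)=\mathcal C(r)+\mathcal D(u)+\rho\langle\nu,e\rangle+\tfrac\rho2\|e\|^2.\tag{3}$$
A *dual rule* is a function $v(\xi,r)\in\mathbb R^n$. The planner solves
$$\min_{r\in\mathcal X}\ F_v(r):=\mathcal C(r)+p^*\big(r+v(\xi,r);\xi\big)-\tfrac\rho2\|v(\xi,r)\|^2\tag{4}$$
and sends $\tilde r=r+v(\xi,r)$ to the tracker. Completing the square gives $F_v(r)=\min_u\mathcal L_\rho(r,u,v(\xi,r))$.

If $v$ does not depend on $r$, the last term of (4) is constant and we recover the policy of Yang and Matni. The supremum of the planning value over such rules is $\sup_\nu\min_r\min_u\mathcal L_\rho$. Allowing dependence on $r$ exchanges the first two operations.

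We call $v$ *lossless* for a task if (4) has a minimizer and, for every minimizer $r$ and every optimal tracker response $u$, we have $z(\xi,u)=r$ and $u$ solves (1). In that case $\min F_v=J^*$.

**Example.** Let $T=1$, $z=u\in[-2,2]$, $c(u)=u^2$, $\mathcal C=0$ and $\mathcal X=\{1\le|r|\le2\}$, so $J^*=1$. For any constant $\nu$, the average of (3) over the pairs $(r,u)=\pm(1,\frac{\rho}{2+\rho})$ is $\frac{\rho}{2+\rho}<1$. No constant is lossless, for any $\rho$. The rule $v=2r/\rho$ gives $\mathcal L_\rho=r^2+(1+\frac\rho2)(r-u)^2$, and is lossless for every $\rho$.

For a random vector, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

**Lemma 1.** *Let $U$ be a random input whose output $Z=z(\xi,U)$ satisfies $\mathbb EZ\in\mathcal X$. For every dual rule $v$,*
$$F_v(\mathbb EZ)\le\mathcal C(\mathbb EZ)+\mathbb E\mathcal D(U)+\tfrac\rho2\operatorname{Var}Z.$$
*In particular, $F_v(z^*)\le J^*$ for every optimal output $z^*$.*

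*Proof.* Average (3) over $U$ with $r=\mathbb EZ$. The linear term vanishes. ∎

For $\gamma\in(0,1]$ and $\epsilon\ge0$, call $v$ a *$(\gamma,\epsilon)$-certificate* for a task if
$$\mathcal L_\rho(r,u,v(\xi,r))\ge J^*-\epsilon+\tfrac{\gamma\rho}2\|e\|^2\qquad\text{for all }r\in\mathcal X,\ u\in\mathcal U^T.\tag{5}$$
A $(\gamma,0)$-certificate is lossless. Indeed, Lemma 1 and (5) show that $z^*$ minimizes $F_v$ with value $J^*$, and that every minimizing pair has $e=0$.

## 4 Learning in the Layered Control Architecture

### 4.1 Parameterization of the Layered Policy

We use networks $v_\theta(\xi,r)=\Phi(\xi,r)\theta$ with fixed continuous features $\Phi$. The parameter lies in a closed convex subset $\Omega\ni0$ of a Hilbert space, which covers kernel models and trained output layers.

Episode $k$ presents a task $(T_k,\xi^k,\mathcal C_k,\mathcal X_k)$ with value $J_k^*$. The planner uses a critic $\hat p_k$ in place of $p^*$. We denote the plan, dual, applied input, output and mismatch by $r^k,\nu^k,u^k,z^k,e^k$. We set $\mathcal L_k=\mathcal L_\rho(r^k,u^k,\nu^k)$ and let $\kappa_k$ bound the operator norm of $\Phi(\xi^k,r^k)$.

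### 4.2 Learning the Tracking Controller

The errors of the actor, critic and planner enter our global bounds only through
$$\delta_k=(\mathcal L_k-J_k^*)_+.$$
Let $p_k$ be the tracking cost (2) actually incurred on the reference $\tilde r^k$. Suppose the planner minimizes its objective to within $\epsilon_k^{\rm plan}$. Comparing $r^k$ with $z^*$ and applying Lemma 1 gives
$$\delta_k\le\epsilon_k^{\rm plan}+\big(p_k-\hat p_k(\tilde r^k;\xi^k)\big)_++\sup(\hat p_k-p^*)_+,\tag{6}$$
where the supremum is over references available to the planner. The middle term is the positive part of the episode's summed temporal-difference error. The last term vanishes for an optimistic critic.

Any tracking learner may be used. For completeness, we verify that the Lipschitz method of Ni et al. (2019) drives the critic terms to zero.

**Proposition 1.** *Let $f,g,c$ be locally Lipschitz, and fix bounds on the horizons, initial states and references. There is a learner, using only observed transitions and Lipschitz bounds, with $\hat p_k\le p^*$ and the following property. For each $\epsilon>0$, the number of episodes with $p_k-\hat p_k(\tilde r^k;\xi^k)>\epsilon$ is bounded uniformly over all sequences of episodes.*

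*Proof.* See Appendix D. ∎

### 4.3 Learning the Dual Network

Starting from $\theta^1=0$, we take one projected step per episode:
$$\theta^{k+1}=\Pi_\Omega\big(\theta^k+\eta_k\Phi(\xi^k,r^k)^\top e^k\big).\tag{7}$$

**Lemma 2.** *Suppose $\theta^*\in\Omega$ and $v_{\theta^*}$ is a $(\gamma,\epsilon_k)$-certificate for task $k$, for every $k\le K$. If $\eta_k\kappa_k^2\le\gamma/2$, then*
$$\sum_{k\le K}\eta_k\|e^k\|^2\le\frac{2\|\theta^*\|^2}{\gamma}+\frac4{\gamma\rho}\sum_{k\le K}\eta_k(\epsilon_k+\delta_k),\tag{8}$$
$$\sum_{k\le K}\eta_k\big(\mathcal C_k(r^k)+\mathcal D(u^k)-J_k^*\big)\le\sum_{k\le K}\eta_k\delta_k.\tag{9}$$

*Proof.* Projection is nonexpansive, so for every $\theta'\in\Omega$,
$$\|\theta^{k+1}-\theta'\|^2\le\|\theta^k-\theta'\|^2-2\eta_k\langle v_{\theta'}(\xi^k,r^k)-\nu^k,e^k\rangle+\eta_k^2\kappa_k^2\|e^k\|^2.\tag{10}$$
Subtracting $\mathcal L_k\le J_k^*+\delta_k$ from (5) at $(r^k,u^k)$ gives
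$$\rho\langle v_{\theta^*}(\xi^k,r^k)-\nu^k,e^k\rangle\ge\tfrac{\gamma\rho}2\|e^k\|^2-\epsilon_k-\delta_k.$$
Insert this in (10) with $\theta'=\theta^*$ and sum to obtain (8).

For (9), sum (10) with $\theta'=0$, using $\eta_k\kappa_k^2\le1$ and
$$\rho\langle\nu^k,e^k\rangle\le J_k^*+\delta_k-\mathcal C_k(r^k)-\mathcal D(u^k)-\tfrac\rho2\|e^k\|^2.\qquad∎$$

### 4.4 Summary of the Algorithm

**Algorithm 1.** For $k=1,2,\dots$:

1. Receive a task and compute $r^k\in\mathcal X_k$ from (4), using $v_{\theta^k}$ and $\hat p_k$.
2. Set $\nu^k=v_{\theta^k}(\xi^k,r^k)$ and run the tracker on $\tilde r^k=r^k+\nu^k$.
3. Update the actor and critic with the observed transitions.
4. Update the dual network by (7).

No component waits for another to converge.

## 5 Analysis for Nonlinear Systems

### 5.1 With Optimal Tracking

In Sections 5.1 and 5.2 we assume the following.

**Assumption 1.** The output is the state, $f$ is $C^2$, and $\mathcal U$ and $c$ are convex. For each $x$, the map $u\mapsto f(x,u)$ is injective on $\mathcal U$ and has injective derivative there.

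This covers smooth control-affine systems whose input matrix has full column rank, including underactuated ones.

A task is *$P$-calm* if, with $r_0=\xi$,
$$\mathcal C(r)+\mathcal D(u)+P\sum_{t=0}^{T-1}\|r_{t+1}-f(r_t,u_t)\|\ge J^*\qquad\text{for all }r\in\mathcal X,\ u\in\mathcal U^T.\tag{11}$$
In words, it never pays to violate the dynamics at price $P$ per unit. Section 6.1 shows that calmness is generic and gives classes where $P$ does not depend on $T$.

Fix a workspace $\mathcal B=[-R,R]^{d_x}$. Let $\mathcal T(P,R)$ be the set of all $P$-calm tasks, of all horizons, with $\xi\in\mathcal B$ and $\mathcal X\subseteq\mathcal B^T$. A function $w=(\alpha,\beta):\mathcal B^2\to\mathbb R^{2d_x}$ defines the *three-point rule*
$$v[w](\xi,r)_t=\beta(r_{t-1},r_t)+\alpha(r_t,r_{t+1}),\qquad t=1,\dots,T,\tag{12}$$
where the second term is omitted at $t=T$.

**Theorem 1 (Lossless layering).** *Let Assumption 1 hold.*

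*(a) There are $\rho_0<\infty$ and a bounded function $m$, depending only on $f,c,\mathcal U,P,R$, such that for every $\rho>\rho_0$ the rule $v[m/\rho]$ is lossless for every task in $\mathcal T(P,R)$.*

*(b) Conversely, if some bounded dual rule is lossless for a task at some $\rho$, then the task is $P$-calm for some $P$.*

*Proof.* See Appendix A. ∎

The idea is that a suitable dual lets the planner gain only what it could gain by averaging true trajectories and paying $\rho/2$ times their variance. An average of trajectories violates smooth dynamics by at most a constant times that variance, separately at each time step. The quadratic tracking cost therefore dominates the nonsmooth penalty in (11), with a constant that does not involve $T$.

### 5.2 With Suboptimal Tracking

Divide each axis of $\mathcal B^2$ into $j$ equal parts, and let $\varphi_i$ be the multilinear interpolation weights of this grid. We use the network $v_\theta=v[\sum_i\varphi_i\theta_i]$ with $\theta_i\in\mathbb R^{2d_x}$. Its size does not depend on the horizon. Let $\Omega$ contain every $\theta$ with $\max_i\|\theta_i\|\le\sup\|m\|/\rho$; the whole space is allowed. Define
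$$E_K=\frac1K\sum_{k\le K}\frac{\|e^k\|^2}{T_k},\qquad\bar\delta_K=\frac1K\sum_{k\le K}\frac{\delta_k}{T_k}.$$

**Theorem 2 (Learning).** *Let Assumption 1 hold. Take $\rho\ge4\rho_0$, $\eta_k=1/(8T_k)$ and $j=\lceil K^{1/(2d_x+1)}\rceil$. For every sequence of $K$ tasks in $\mathcal T(P,R)$, even an adaptively chosen one, Algorithm 1 satisfies*
$$E_K\le\frac{A}{\rho}K^{-1/(2d_x+1)}+\frac8\rho\bar\delta_K,$$
*where $A$ depends only on $f,c,\mathcal U,P,R$. If also $|\mathcal C_k(r)-\mathcal C_k(r')|\le L_{\mathcal C}\sum_t\|r_t-r_t'\|$ for all $k,r,r'$, then*
$$\frac1K\sum_{k\le K}\frac{\mathcal C_k(z^k)+\mathcal D(u^k)-J_k^*}{T_k}\le\bar\delta_K+L_{\mathcal C}\sqrt{E_K}.$$

*Proof.* See Appendix A. ∎

Take the smallest allowed $\Omega$, so that references are bounded. With bounded horizons and exact minimization of the planner's learned objective, Proposition 1 and (6) give $\bar\delta_K\to0$. The tracker and dual network can thus be trained together from scratch, and both bounds tend to zero at a fixed $\rho$.

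The theorem also quantifies constraint tightening, which Yang and Matni leave for future work. If plans keep a clearance $\Delta$ from the unsafe set, the average fraction of unsafe time steps is at most $E_K/\Delta^2$.

### 5.3 With Local Planning and Tracking

We next drop global optimization in both layers. Fix $T,\mathcal C,\mathcal X$ and a compact set $\Xi$ of initial states.

**Assumption 2.** We have $\mathcal X=\{a\le0\}$ and $\mathcal U^T=\{b\le0\}$, and $f,g,c,\mathcal C,a,b$ are $C^\infty$. Some $C^\infty$ map $\iota$ satisfies $\iota(\xi,z(\xi,u))=u$ on $\Xi\times\mathcal U^T$. At every feasible point of (1) with $\xi\in\Xi$, the $u$-gradients of the active constraints are linearly independent.

A point is *$\varsigma$-KKT* if, for some nonnegative multipliers, its stationarity, complementarity and feasibility residuals have norm at most $\varsigma$. Let $\bar J=\max_{\mathcal X}\mathcal C+\max_{\mathcal U^T}\mathcal D$. Any descent method for (3) started at a feasible trajectory returns a value at most $\bar J$.

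We use the Matérn kernel model $v_\theta=\theta\in H^s(\mathbb R^{d_x+n};\mathbb R^n)$ with $s>(d_x+n)/2+1$. Let $\kappa$ bound its evaluation maps.

**Theorem 3 (Finite total error).** *Let Assumption 2 hold. For every sufficiently large $B$ there are $\rho_1$ and $A$ with the following property. Let $\rho\ge\rho_1$, $\Omega=\{\|\theta\|\le B/\rho\}$ and $\eta_k=\eta\le1/(2\kappa^2)$, and let the $\xi^k\in\Xi$ be arbitrary. Suppose that $\mathcal L_k\le\bar J$ and that $(r^k,u^k)$ is $\varsigma_k$-KKT, with $\varsigma_k\le1$, for*
$$\min_{r\in\mathcal X,\ u\in\mathcal U^T}\mathcal L_\rho\big(r,u,v_{\theta^k}(\xi^k,r)\big).\tag{13}$$
*Then for every $K$,*
$$\sum_{k\le K}\|e^k\|^2\le\frac A{\rho^2}\Big(\frac1\eta+\sum_{k\le K}\varsigma_k^2\Big).$$
*Moreover, $u^k$ is $A(\|e^k\|+\varsigma_k)$-KKT for (1), and its cost is at most $\mathcal L_k+A\|e^k\|$. Local minimizers of (13) with value at most $\bar J$ satisfy the hypothesis with $\varsigma_k=0$.*

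*Proof.* See Appendix B. ∎

If $\sum_k\varsigma_k^2<\infty$, the mismatch and the KKT residual tend to zero, and only finitely many episodes exceed any positive safety margin. With global solvers, the excess cost is at most $A\|e^k\|$. We do not assume uniqueness of solutions, second-order sufficiency, or strict complementarity.

### 5.4 The Sharp Threshold on $\rho$

We now return to the continuous systems and outputs of Section 2. Fix $T,\mathcal C,\mathcal X$, and draw $\xi^k$ i.i.d. from a distribution with compact support $\Xi$. Minimizing over random inputs $U$, with $Z=z(\xi,U)$, define
$$G_\rho(\xi)=\min\big\{\mathcal C(\mathbb EZ)+\mathbb E\mathcal D(U)+\tfrac\rho2\operatorname{Var}Z:\ \mathbb EZ\in\mathcal X\big\}\le J^*(\xi),$$
$$\rho^\sharp=\inf\{\rho\ge0:\ G_\rho(\xi)=J^*(\xi)\text{ almost surely}\}\in[0,\infty].$$
Thus $\rho^\sharp/2$ is the lowest price of variance at which randomization stops being profitable. Call the features *universal* if the $v_\theta$ are dense in $C(\Xi\times\mathcal X;\mathbb R^n)$, as for Gaussian and Matérn kernels.

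**Theorem 4 (Threshold).** *Run Algorithm 1 with exact solutions of (2) and (4), no projection, features bounded by $\kappa$, and a constant step $\eta>0$.*

*(a) If $\rho>\rho^\sharp$, the features are universal, and $\eta\kappa^2<(1-\rho^\sharp/\rho)/2$, then almost surely*
$$\frac1K\sum_{k\le K}\Big(\|e^k\|^2+\big|\mathcal C(z^k)+\mathcal D(u^k)-J^*(\xi^k)\big|\Big)\to0.$$

*(b) If $\rho<\rho^\sharp$, then on a set of initial states of positive probability no dual rule is lossless. For all features and step sizes, $\liminf_K\frac1K\sum_{k\le K}\|e^k\|^2>0$ almost surely.*

*(c) If $\mathcal X$ contains all reachable outputs and $\mathcal C-\frac L2\|\cdot\|^2$ is concave for some $L\ge0$, then $\rho^\sharp\le L$, whatever the dynamics.*

*Proof.* See Appendix C. ∎

## 6 Examples

### 6.1 Calm Tasks

**Proposition 2.** *Let Assumption 1 hold, and let $\mathcal C$ be $L_{\mathcal C}$-Lipschitz as in Theorem 2.*

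*(a) Let $\mathcal X^\Delta$ be the set of points whose closed $\Delta$-ball lies in $\mathcal X$. For almost every $\Delta>0$ at which the task with constraint $\mathcal X^\Delta$ is feasible, it is calm.*

*(b) Let $f$ be a contraction in $x$ with factor $\vartheta<1$, and let $\mathcal X=\prod_t\mathcal X_t$. Suppose enlarging each $\mathcal X_t$ by a distance $s_t$ lowers $J^*$ by at most $P'\sum_ts_t$. Then the task is $P$-calm with $P=(L_{\mathcal C}+P')/(1-\vartheta)$.*

*(c) Let $x=(q,y)\in\mathbb R^{2d}$ obey $q^+=q+\tau y$ and $y^+=f_0(x)+H(x)u$, with $H$ invertible and $0<\tau\le2$. Suppose $\mathcal U$ contains $H(x)^{-1}(y'-f_0(x))$ for all $x\in\mathcal B$ and $y'\in[-R,R]^d$. Let $\xi\in\mathcal B$ and $\mathcal X=\prod_t(\mathcal Q_t\times[-R,R]^d)$, with arbitrary compact free spaces $\mathcal Q_t\subseteq[-\tau R/2,\tau R/2]^d$. Then the task is $P$-calm with $P$ independent of $T$, $\xi$ and the $\mathcal Q_t$.*

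*Proof.* See Appendix D. Part (a) adapts the generic calmness argument of Clarke (1983). ∎

### 6.2 Unicycle

We take the model and costs of Yang and Matni, with position $p$, heading $\psi$ and speed $y$:
$$p^+=p+0.1\,y(\cos\psi,\sin\psi),\qquad(y,\psi)^+=(y,\psi)+0.1\,u.$$
The output is $p$, with $T=20$, $\mathcal C(z)=\|z\|^2$ and $c(u)=0.01\|u\|^2$. We start at rest with zero heading and $p$ uniform on the unit circle. Standing still costs $20$, so optimal inputs lie in the interior of $\mathcal U=[-45,45]^2$. Let $\mathcal X$ be a ball containing all reachable outputs.

**Proposition 3.** *For every $\rho>0$ there is an arc of initial states on which no rule of the form $v(\xi)$ is lossless. Under the protocol of Theorem 4, every such network has $\liminf_K\frac1K\sum_{k\le K}\|e^k\|^2>0$ almost surely. In contrast, $\rho^\sharp=2$, and $v(\xi,r)=-2r/\rho$ is lossless at every initial state when $\rho>2$.*

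*Proof.* See Appendix D. ∎

The negative statement concerns global minimization in (4). It is consistent with the local duality invoked by Yang and Matni.

## 7 Conclusion

Conditioning the dual network on the plan makes layering lossless on calm tasks, at a tracking weight that depends on the calmness constant but not on the horizon. The observed mismatch is enough to learn this coordination.

The results have limits. Global optimality requires global planning up to the error in (6), and local solvers yield KKT points. The rate in Theorem 2 deteriorates with the state dimension, and the tracker's error may depend on the horizon. Stochastic dynamics and networks with trained hidden layers remain open.

## Appendix A: Proofs of Theorems 1 and 2

For a pair of waypoints $s=(s',s'')$, define the penalized transition cost
$$\ell(s)=\min_{u\in\mathcal U}\ c(u)+P\|s''-f(s',u)\|.$$
Minimizing (11) over $u$ gives
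$$\mathcal C(r)+\sum_{t=0}^{T-1}\ell(r_t,r_{t+1})\ge J^*\qquad(r\in\mathcal X).\tag{14}$$

**Lemma 3.** *There are $\sigma,\Lambda$ and $m:\mathcal B^2\to\mathbb R^{2d_x}$, depending only on $f,c,\mathcal U,P,R$, such that $\|m\|\le\Lambda$, $\ell$ is $\Lambda$-Lipschitz on $\mathcal B^2$, and*
$$c(u)+\langle m(s),s-y\rangle+\tfrac\sigma2\|s-y\|^2\ge\ell(s)\tag{15}$$
*for all $s\in\mathcal B^2$, $x\in\mathbb R^{d_x}$ and $u\in\mathcal U$, where $y=(x,f(x,u))$.*

*Proof.* Let $\mathcal B'=[-R-1,R+1]^{d_x}$. On the compact convex set $\mathcal B'\times\mathcal U$, let $L$ and $M$ be Lipschitz constants of $f$ and of its Jacobian.

The map $(x,u)\mapsto y$ on this set has a Lipschitz inverse, with some constant $\Gamma$. Otherwise there are pairs of distinct points whose difference quotients tend to zero. Along a subsequence, injectivity forces their limits to coincide. Their normalized differences then accumulate at a unit vector in the kernel of the derivative, contradicting Assumption 1.

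Set
$$\Lambda=P(1+L),\qquad\sigma=\max\Big\{1,\ PM\Gamma^2,\ 2\Lambda+2\max_{\mathcal B^2}\ell\Big\}.$$
The function $\ell$ is $\Lambda$-Lipschitz on $\mathcal B'\times\mathbb R^{d_x}$.

*Averaging.* Let $(X,U)$ be random in $\mathcal B'\times\mathcal U$, and put $Y=(X,f(X,U))$. Taylor expansion at the mean gives
$$\|\mathbb Ef(X,U)-f(\mathbb EX,\mathbb EU)\|\le\tfrac M2\operatorname{Var}(X,U)\le\tfrac{M\Gamma^2}2\operatorname{Var}Y.$$
The second inequality holds because variance is half the mean squared distance between independent copies. Using $\mathbb EU\in\mathcal U$ in the definition of $\ell$, and convexity of $c$, we get $\ell(\mathbb EY)\le\mathbb Ec(U)+\frac\sigma2\operatorname{Var}Y$. Hence, for $s\in\mathcal B^2$,
$$\mathbb E\big[c(U)+\tfrac\sigma2\|Y-s\|^2\big]\ge\ell(\mathbb EY)\ge\ell(s)-\Lambda\|\mathbb EY-s\|.\tag{16}$$

*Separation.* Fix $s$. Let $\mathcal K$ be the convex hull of the points $(y-s,\ c(u)+\frac\sigma2\|y-s\|^2)$ with $(x,u)\in\mathcal B'\times\mathcal U$. By (16), $\mathcal K$ is disjoint from the open convex set
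$$\{(\zeta,\tau):\ \tau<\ell(s)-\Lambda\|\zeta\|\}.$$
This set contains points with every value of $\zeta$, so a separating hyperplane cannot be vertical. It is therefore the graph of an affine function $\tau_0+\langle m(s),\zeta\rangle$ that lies below $\mathcal K$ and above $\ell(s)-\Lambda\|\zeta\|$. The latter property gives $\tau_0\ge\ell(s)$ and $\|m(s)\|\le\Lambda$. The former then gives (15) for $x\in\mathcal B'$.

*Distant states.* If $x\notin\mathcal B'$, then $\|s-y\|\ge1$. The left side of (15) is at least $(\frac\sigma2-\Lambda)\|s-y\|^2\ge\max_{\mathcal B^2}\ell$. ∎

**Proof of Theorem 1(a).** Set $\rho_0=2\sigma$. Given $r$, $u$ and the resulting trajectory $x$, apply (15) with $s=(r_t,r_{t+1})$ and $y=(x_t,x_{t+1})$. Then $s-y=(e_t,e_{t+1})$, with $e_0=0$. Summing over $t$ and using (12) and (14) gives
$$\mathcal C(r)+\mathcal D(u)+\langle v[m](\xi,r),e\rangle+\sigma\|e\|^2\ge J^*.$$
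Thus $v[m/\rho]$ is a $(1-\rho_0/\rho,0)$-certificate, and is lossless. ∎

**Proof of Theorem 1(b).** Losslessness gives $\mathcal L_\rho(r,u,v(\xi,r))\ge J^*$ for all $r\in\mathcal X$ and $u\in\mathcal U^T$. Both $v$ and $e$ are bounded, so $\mathcal C(r)+\mathcal D(u)+A\|e\|\ge J^*$ for some $A$.

Write $\omega_t=\|r_{t+1}-f(r_t,u_t)\|$. Let $L'$ be a Lipschitz constant of $f$ on a bounded set containing all plans and trajectories. Then
$$\|e_{t+1}\|\le\omega_t+L'\|e_t\|,\qquad\text{so}\qquad\|e\|\le A'\sum_t\omega_t\tag{17}$$
for some $A'$. This proves (11) with $P=AA'$. ∎

**Proof of Theorem 2.** The grid has $N=(j+1)^{2d_x}$ nodes $s_i$. The weights $\varphi_i(s)$ are nonnegative, sum to one, and vanish unless $\|s-s_i\|\le h:=2R\sqrt{2d_x}/j$. Thus $\|\sum_i\varphi_i(s)\theta_i\|\le\|\theta\|$, and by (12) we may take $\kappa_k^2=2T_k$.

Let $\theta_i^*=m(s_i)/\rho$, so that $\theta^*\in\Omega$ and $\|\theta^*\|^2\le N\Lambda^2/\rho^2$. If $\|s-s_i\|\le h$, then (15) at $s_i$ and the bound $\|s_i-y\|^2\le2\|s-y\|^2+2h^2$ give
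$$c(u)+\langle m(s_i),s-y\rangle+\sigma\|s-y\|^2\ge\ell(s)-\epsilon_h,\qquad\epsilon_h:=2\Lambda h+\sigma h^2.$$
Average with weights $\varphi_i(s)$ and sum over time as before. Since $2\sigma\le\rho/4$, the rule $v_{\theta^*}$ is a $(\frac12,T\epsilon_h)$-certificate for every task in $\mathcal T(P,R)$.

We have $\eta_k\kappa_k^2=1/4$, so (8) gives
$$E_K\le\frac{32N\Lambda^2}{\rho^2K}+\frac8\rho(\epsilon_h+\bar\delta_K).$$
Both $N/K$ and $\epsilon_h$ are $O(K^{-1/(2d_x+1)})$, which proves the first bound. The second follows from (9), the inequality $\frac1T\sum_t\|e_t\|\le(\|e\|^2/T)^{1/2}$, and Jensen's inequality over $k$. ∎

## Appendix B: Proof of Theorem 3

*The comparison rule.* Define
$$J(\xi,u)=\mathcal C(z(\xi,u))+\mathcal D(u),\qquad q(\xi,u)=\big(a(z(\xi,u)),b(u)\big),\qquad N=\begin{bmatrix}\partial_uq^\top\\ \operatorname{diag}q\end{bmatrix}.$$
The matrix $N$ is injective at every feasible $(\xi,u)$. Its lower block forces the inactive coordinates of a null vector to vanish, and linear independence does the same for the active ones. Hence $N$ is injective on a compact neighborhood $\mathcal F$ of the compact set of feasible pairs.

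On $\mathcal F$, put $\mu=(\mu^a,\mu^b)=-N^\dagger(\nabla_uJ,0)$, where $N^\dagger$ is the pseudoinverse. Extend $\mu$ smoothly to the whole space with a cutoff. Define
$$\lambda^*(\xi,r)=-\nabla\mathcal C(r)-\partial a(r)^\top\mu^a\big(\xi,\iota(\xi,r)\big).$$
After multiplication by a cutoff equal to one on $\Xi\times\mathcal X$, this function belongs to $H^s$. Fix $B\ge\|\lambda^*\|_{H^s}$ and let $\theta^*=\lambda^*/\rho\in\Omega$.

*One episode.* We drop the index $k$. All constants below are independent of $k$, $\rho$ and $\eta$. By Sobolev embedding, $\lambda:=\rho v_{\theta}(\xi,\cdot)$ has $C^1$ norm $O(1)$. The bound $\mathcal L_k\le\bar J$ then gives $\|e\|^2=O(1/\rho)$. Since $r\in\mathcal X$, compactness gives $(\xi,u)\in\mathcal F$ for all large $\rho$.

Let $\pi=(\pi^a,\pi^b)\ge0$ be the multipliers for (13). Absorbing the term $\partial_r\lambda^\top e$ into the error, stationarity reads
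$$\nabla\mathcal C(r)+\partial a(r)^\top\pi^a+\lambda(r)+\rho e=O(\|e\|+\varsigma),\tag{18}$$
$$\nabla\mathcal D(u)+\partial b(u)^\top\pi^b-\partial_uz^\top(\lambda(r)+\rho e)=O(\varsigma).\tag{19}$$
Multiply (18) by $\partial_uz^\top$ and add (19). The terms involving $\lambda+\rho e$ cancel. Replacing $r$ by $z$ in the result and in the complementarity conditions gives
$$N\pi+(\nabla_uJ,0)=O\big((1+\|\pi\|)\|e\|+\varsigma\big).\tag{20}$$
Applying $N^\dagger$ gives the same bound for $\pi-\mu(\xi,u)$. For large $\rho$, the coefficient of $\|\pi\|$ in that bound is at most $1/2$. Therefore $\|\pi\|=O(1)$ and
$$\pi-\mu(\xi,u)=O(\|e\|+\varsigma).$$

Equation (20) and $a(r)\le0$ now show that $u$ is $O(\|e\|+\varsigma)$-KKT for (1). The cost bound follows from (3), since $\lambda$ is bounded and $\mathcal C$ is locally Lipschitz.

*Progress.* We have $\iota(\xi,r)-u=O(\|e\|)$. Substituting in (18), for some constant $A_1$,
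$$\|\lambda^*(\xi,r)-\lambda(r)-\rho e\|\le A_1(\|e\|+\varsigma).$$
For $\rho\ge4A_1$, Young's inequality gives
$$\langle v_{\theta^*}(\xi,r)-\nu,e\rangle\ge\tfrac12\|e\|^2-A_1^2\varsigma^2/\rho^2.$$
Summing (10) with $\theta'=\theta^*$ yields the claimed bound:
$$\frac\eta2\sum_{k\le K}\|e^k\|^2\le\frac{B^2}{\rho^2}+\frac{2\eta A_1^2}{\rho^2}\sum_{k\le K}\varsigma_k^2.$$

*Local minimizers.* At a feasible pair, Assumption 2 implies that the active gradients of $a$ at $z$ are independent, and so are those of $b$ at $u$. By compactness, this persists at $(r,u)\in\mathcal X\times\mathcal U^T$ when $\|e\|$ is small. For large $\rho$, every local minimizer of (13) with value at most $\bar J$ is therefore a KKT point. ∎

## Appendix C: Proof of Theorem 4

Probability laws on $\mathcal U^T$ form a weakly compact set. The mean output and the objective defining $G_\rho$ are jointly continuous in $\xi$ and the law. Hence the minimum is attained, and $G_\rho$ is bounded and lower semicontinuous in $\xi$. It is nondecreasing in $\rho$.

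For $s>0$, let
$$J_s(\xi)=\min\{\mathcal C(r)+\mathcal D(u):\ r\in\mathcal X,\ u\in\mathcal U^T,\ \|r-z(\xi,u)\|\le s\}.$$
By compactness, $J_s$ is lower semicontinuous and $J_s\uparrow J^*$ as $s\downarrow0$. Let $W$ be the oscillation of $\mathcal C+\mathcal D$ on $\mathcal X\times\mathcal U^T$. Considering the cases $\|e^k\|\le s$ and $\|e^k\|>s$ gives
$$\mathcal C(r^k)+\mathcal D(u^k)\ge J_s(\xi^k)-W\|e^k\|^2/s^2.\tag{21}$$
Lemma 1 gives $\mathcal L_k\le G_\rho(\xi^k)$, so $\delta_k=0$.

**Part (a).** Choose $\rho'\in(\rho^\sharp,\rho)$ with $\gamma:=1-\rho'/\rho\ge2\eta\kappa^2$, and fix $\epsilon>0$. A bounded lower semicontinuous function on $\Xi$ is an increasing limit of continuous functions. Since $G_{\rho'}=J^*$ almost surely, there is a continuous $G<G_{\rho'}$ with $\mathbb E[J^*-G]\le\epsilon$.

Fix $(\xi,r)\in\Xi\times\mathcal X$. Let $\mathcal K$ be the compact convex hull of the points $(e,\ \mathcal C(r)+\mathcal D(u)+\frac{\rho'}2\|e\|^2)$, $u\in\mathcal U^T$. The minimax theorem for a biaffine function with one compact convex domain gives
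$$\sup_{\lambda\in\mathbb R^n}\ \min_{(e,\tau)\in\mathcal K}\big(\tau+\langle\lambda,e\rangle\big)=\inf\{\tau:(0,\tau)\in\mathcal K\}\ge G_{\rho'}(\xi),$$
where $\inf\emptyset=+\infty$. The inequality holds because a point $(0,\tau)\in\mathcal K$ comes from a random input with mean output $r$. Hence some $\lambda$ satisfies
$$\mathcal C(r)+\mathcal D(u)+\langle\lambda,e\rangle+\tfrac{\rho'}2\|e\|^2>G(\xi)\qquad\text{for all }u\in\mathcal U^T.\tag{22}$$

By compactness of $\mathcal U^T$, the same $\lambda$ works in a neighborhood of $(\xi,r)$. Condition (22) is convex in $\lambda$, so a finite partition of unity gives a continuous function $\lambda(\xi,r)$ satisfying it everywhere. The inequality has a uniform positive margin. By universality, it also holds for some $\rho v_{\theta^*}$.

Thus $v_{\theta^*}$ is a $(\gamma,J^*(\xi)-G(\xi))$-certificate for each $\xi$. By (8) and the strong law of large numbers,
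$$\limsup_K\frac1K\sum_{k\le K}\|e^k\|^2\le\frac{4\epsilon}{\gamma\rho}\quad\text{almost surely}.$$
Letting $\epsilon\to0$ along a sequence proves the claim for the mismatch.

Put $a_k=\mathcal C(r^k)+\mathcal D(u^k)-J^*(\xi^k)$. By (9), $\sum_{k\le K}a_k\le0$. With (21), this gives
$$\sum_{k\le K}|a_k|\le2\sum_{k\le K}(-a_k)_+\le2\sum_{k\le K}\Big[(J^*-J_s)(\xi^k)+\frac{W\|e^k\|^2}{s^2}\Big].$$
Divide by $K$, let $K\to\infty$, and then let $s\to0$ along a sequence. The average of $|a_k|$ tends to zero. Uniform continuity of $\mathcal C$ on bounded sets lets us replace $r^k$ by $z^k$.

**Part (b).** With positive probability $G_\rho<J^*$. At such states Lemma 1 excludes a lossless rule.

Choose $s$ with $\chi:=\mathbb E[J_s-G_\rho]>0$. By (3) and (21),
$$\rho\langle\nu^k,e^k\rangle\le(G_\rho-J_s)(\xi^k)+W\|e^k\|^2/s^2.$$
Summing (10) with $\theta'=0$ gives
$$\sum_{k\le K}(J_s-G_\rho)(\xi^k)\le\Big(\frac W{s^2}+\frac{\rho\eta\kappa^2}2\Big)\sum_{k\le K}\|e^k\|^2.$$
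The left side divided by $K$ tends to $\chi$ almost surely.

**Part (c).** Jensen's inequality gives $\mathcal C(\mathbb EZ)+\frac L2\operatorname{Var}Z\ge\mathbb E\mathcal C(Z)$. Every realization is feasible for (1), so $G_L\ge J^*$. ∎

## Appendix D: Proofs of the Propositions

**Proof of Proposition 1.** We treat each of the finitely many horizons separately. At time $t$, the augmented state-action pair $y=(x,\tilde r,u)$ lies in a fixed compact set. The transition $S(y)=(f(x,u),\tilde r)$ and the stage cost
$$c_t(y)=c(u)+\tfrac\rho2\|\tilde r_{t+1}-g(f(x,u))\|^2$$
are Lipschitz there. Set $\Lambda_T=0$ and $\Lambda_t=\operatorname{Lip}(c_t)+\Lambda_{t+1}\operatorname{Lip}(S)$.

Before episode $k$, put $V_T=0$ and define backward in time
$$B_t=c_t+V_{t+1}\circ S,\qquad Q_t(y)=\max\Big\{0,\ \max_{i<k}\big[B_t(y_t^i)-\Lambda_t\|y-y_t^i\|\big]\Big\},\qquad V_t=\min_uQ_t.$$
Here $y_t^i$ is the pair visited at time $t$ of episode $i$, so $B_t$ is evaluated only on observed transitions. Take $\hat p_k=V_0$ and act greedily with respect to $Q_t$.

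By induction, $B_t$, $Q_t$ and $V_t$ are nonnegative and $\Lambda_t$-Lipschitz. Therefore
$$0\le B_t(y)-Q_t(y)\le2\Lambda_t\min_{i<k}\|y-y_t^i\|.$$
The left inequality and dynamic programming give $\hat p_k\le p^*$. Telescoping along the episode gives
$$p_k-\hat p_k(\tilde r^k;\xi^k)=\sum_t(B_t-Q_t)(y_t^k).$$
If this exceeds $\epsilon$, then for some $t$ the point $y_t^k$ is farther than $\epsilon/(2\sum_{t'}\Lambda_{t'})$ from all its predecessors. The number of such episodes is at most a sum of packing numbers of the compact sets. ∎

**Proof of Proposition 2.** Take a plan $r$ satisfying the task's constraint and an input $u$. Let $x$ be the trajectory generated by $u$, and let $\omega_t$ be as in (17).

(a) The value $J^*(\Delta)$ is nondecreasing, so it is differentiable almost everywhere on the interval where it is finite. At such a point, there is $A$ with $J^*(\Delta)-J^*(\Delta-s)\le As$ for $0\le s\le\Delta$. If $s=\|r-x\|\le\Delta$, then $x\in\mathcal X^{\Delta-s}$, and so $\mathcal C(r)+\mathcal D(u)\ge J^*(\Delta)-A's$ for some $A'$. Costs are bounded, so the same holds for $s>\Delta$ after increasing $A'$. Now apply (17).

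(b) With $s_t=\|r_t-x_t\|$ we have $s_{t+1}\le\omega_t+\vartheta s_t$, so $\sum_ts_t\le\sum_t\omega_t/(1-\vartheta)$. The trajectory $x$ satisfies the enlarged constraints. Hence $\mathcal C(r)+\mathcal D(u)\ge J^*-(L_{\mathcal C}+P')\sum_ts_t$.

(c) Write $r_t=(q_t,y_t)$. We construct a true trajectory $x'$ from $\xi$ by setting
$$q_1'=q_0+\tau y_0,\qquad q_t'=q_t\ \ (t\ge2),\qquad y_t'=\frac{q_{t+1}'-q_t'}\tau\ \ (1\le t<T),\qquad y_T'=y_T.$$
Feasibility of the task gives $q_1'\in\mathcal Q_1$, so $x'\in\mathcal X$. Its inputs $u_t'=H(x_t')^{-1}(y_{t+1}'-f_0(x_t'))$ lie in $\mathcal U$.

By construction, $\sum_t\|x_t'-r_t\|\le(1+2/\tau)\sum_t\omega_t$. The functions $H^{-1}$ and $f_0$ are bounded and Lipschitz on $\mathcal B$, so
$$\|u_t'-u_t\|\le A\big(\omega_t+\|x_t'-r_t\|+\|x_{t+1}'-r_{t+1}\|\big),$$
with $A$ depending only on the system and $R$. Since $(x',u')$ costs at least $J^*$, Lipschitz continuity of $\mathcal C$ and $c$ gives (11) with the stated uniformity. ∎

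**Proof of Proposition 3.** Let $\xi_0$ be the initial state with $p=(0,1)$. We first show that an optimal trajectory from $\xi_0$ leaves the line $p^1=0$.

Suppose it does not. Then $y_t\cos\psi_t=0$ for $t<20$. Optimal inputs are interior, so we may regard $(y_t,\psi_t)_{t=1}^{20}$ as free variables. We have
$$\partial_{\psi_t}\mathcal C=0.2\sum_{s>t}\big(-p_s^1y_t\sin\psi_t+p_s^2y_t\cos\psi_t\big)=0,$$
where superscripts denote coordinates. The headings are therefore stationary for the steering cost $\sum_t(\psi_{t+1}-\psi_t)^2$. Since $\psi_0=0$, they all vanish. Then $y_t=0$ for $t<20$, and the cost is at least $20$. But the input $u_0=(10,-5\pi)$ followed by zeros costs $1+\pi^2/4+6.7<20$, a contradiction.

The problem at $\xi_0$ is invariant under negating $p^1$, $\psi$, $y$ and $u$. It thus has two optimal inputs $u^\pm$ with different outputs. From a general $\xi$, write their outputs as $z^\pm=\bar z\pm d(\xi)$ and their average cost as $J_{\rm av}(\xi)$. The functions $d$, $J_{\rm av}$ and $J^*$ are continuous, with $d(\xi_0)\ne0$ and $J_{\rm av}(\xi_0)=J^*(\xi_0)$.

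Let $\tau=2/(2+\rho)$ and $r^\pm=\bar z\pm(1-\tau)d\in\mathcal X$. For every $\nu$,
$$\tfrac12\sum_\pm\mathcal L_\rho(r^\pm,u^\pm,\nu)=J_{\rm av}+\big((1-\tau)^2-1+\tfrac\rho2\tau^2\big)\|d\|^2=J_{\rm av}-\tau\|d\|^2.$$
For any rule $v(\xi)$, the planning value is therefore at most $\min\{J^*,J_{\rm av}-\tau\|d\|^2\}$. This is strictly below $J^*$ on an arc around $\xi_0$, which excludes losslessness there. The proof of Theorem 4(b), with this bound in place of $G_\rho$, gives the persistent mismatch.

Choosing $u^\pm$ with equal probability gives $G_\rho\le J_{\rm av}-(1-\rho/2)\|d\|^2$, so $\rho^\sharp\ge2$. Theorem 4(c) gives $\rho^\sharp\le2$. Finally,
$$\mathcal L_\rho(r,u,-2r/\rho)=\|z\|^2+\mathcal D(u)+\big(\tfrac\rho2-1\big)\|e\|^2,$$
so $-2r/\rho$ is a $(1-2/\rho,0)$-certificate for every $\rho>2$. ∎
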